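# SHARP DENNIS–MORÉ THEOREMS FOR VARIATIONAL INEQUALITIES AND GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a condition of Dennis–Moré type can characterize q-superlinear convergence of inexact quasi-Newton methods for $f(x)+F(x)\ni0$, where $f$ is locally Lipschitz and $F$ is any set-valued mapping between Banach spaces. The iterates are assumed to converge to a solution without reaching it, and the products $B_ks_k$ of the quasi-Newton operators with the steps are assumed to tend to zero. Such a characterization exists if and only if the solutions of nearby perturbed problems obey a comparison inequality, and then it can be written explicitly. For variational inequalities over polyhedra this answers a question of Dontchev. His necessary condition is sufficient exactly when the mapping is strongly subregular at the solution for all of its values there that are close to zero. Otherwise no condition on the step, the derivative error along it and finitely many bits of information about the new iterate is both necessary and sufficient. We also treat maximal monotone mappings and linear complementarity problems.

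**Key Words.** Dennis–Moré theorem, inexact quasi-Newton method, generalized equation, variational inequality, strong metric subregularity, q-superlinear convergence.

**AMS Subject Classification (2020)** 49J53, 49J40, 65J15, 90C33, 90C53.

For a smooth equation, the speed of a quasi-Newton method is decided by the action of the Jacobian error on a single vector, the step. Given a sequence $x_k\to\bar x$, we write $s_k=x_{k+1}-x_k$ and $e_k=x_k-\bar x$. We call the sequence *superlinear* when $\|e_{k+1}\|=o(\|e_k\|)$.

**Theorem 1** (Dennis and Moré [7]). *Let $f:\mathbb R^n\to\mathbb R^n$ have a nonsingular strict derivative at its zero $\bar x$. Let $x_k\to\bar x$, $x_k\ne\bar x$, satisfy $f(x_k)+B_ks_k=0$, and put $E_k=B_k-\nabla f(\bar x)$. The sequence is superlinear if and only if*

$$\|E_ks_k\|=o(\|s_k\|).\tag{1}$$

Dontchev [9] extended this result to the variational inequality

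$$f(x)+N_C(x)\ni0,\tag{2}$$

where $N_C$ is the normal cone mapping of a convex polyhedron $C\subset\mathbb R^n$, and to the inexact method

$$d(0,f(x_k)+B_ks_k+N_C(x_{k+1}))\le\eta_k\|\varphi(x_k)\|,\qquad\eta_k\to0.\tag{3}$$

Here $\varphi(x)=\Pi_C(x-f(x))-x$, and $\Pi_C$ is the projector on $C$. Let $K=T_C(\bar x)\cap f(\bar x)^\perp$ be the critical cone at a solution $\bar x$, and let $\partial f$ be Clarke's generalized Jacobian. A mapping $H$ is *strongly subregular* at $\bar x$ for $p\in H(\bar x)$ if there is $\kappa$ with $\|x-\bar x\|\le\kappa\,d(p,H(x))$ for all $x$ near $\bar x$.

**Theorem 2** (Dontchev [9, Theorem 6]). *Let $f$ be Lipschitz near a solution $\bar x$ of* (2). *Let $x_k\to\bar x$ satisfy* (3), *with $B_ks_k\to0$. Choose $A_k\in\partial f(\bar x)$ with $f(x_{k+1})-f(x_k)-A_ks_k=o(\|s_k\|)$, and put $E_k=B_k-A_k$. If the sequence is superlinear, then*

$$d(0,E_ks_k+N_K(e_{k+1}))=o(\|s_k\|).\tag{4}$$

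*If $f+N_C$ is strongly subregular at $\bar x$ for $0$ and* (1) *holds, then the sequence is superlinear.*

The requirement $B_ks_k\to0$ is automatic for bounded $\{B_k\}$. It is not stated in [9], but the first assertion needs it: take $C=\mathbb R_+$, $f\equiv1$, $x_k=1/k!$ and $B_k=-1/s_k$, for which $N_K(e_{k+1})$ is empty.

Unlike Theorem 1, Theorem 2 is not an equivalence, and the size of the gap between (1) and (4) is left open in [9]. Versions for more general set-valued mappings appear in [1, 4, 8, 10] and [5, Theorem 6.3]. To our knowledge, their sufficient conditions all involve the full error $E_ks_k$. Equivalences are known for a related question, the primal rate of SQP methods. Boggs, Tolle and Wang [2] project the error on a subspace. Bonnans [3], Fernández, Izmailov and Solodov [11] and Sarabi [16] project it on a critical cone, under second-order sufficiency. Wu, Wang and Hu [17] give a residual criterion under primal error bounds. On the negative side, Lee and Wright [14] show that (1) can be insufficient at degenerate solutions.

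In this paper we identify the problems for which an equivalence of Dennis–Moré type is possible at all. Theorem 5 does this for arbitrary generalized equations and constructs the condition whenever one exists. Theorem 7 settles the question from [9]: it gives the exact hypothesis under which (4) is sufficient, and shows that (4) succeeds whenever any condition of its kind does. Theorem 10 is a counterpart for maximal monotone mappings, including normal cone mappings of nonpolyhedral convex sets. We finish with linear complementarity problems and semismooth functions.

We begin with the general setting. Let $X$ and $Y$ be real Banach spaces, and give $X\times Y$ the sum norm. Let $F:X\rightrightarrows Y$ be arbitrary, and let $f:X\to Y$ be Lipschitz with constant $L$ near a solution $\bar x$ of

$$H(x):=f(x)+F(x)\ni0.\tag{5}$$

Put
$$g(u)=f(\bar x+u)-f(\bar x),\qquad \Gamma=\{(x,p)\in\operatorname{gph}H\mid x\ne\bar x\}.$$
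Strong subregularity at $\bar x$ for $p\in H(\bar x)$ fails exactly when there are $(a_j,\alpha_j)\in\Gamma$ with $a_j\to\bar x$ and $\|\alpha_j-p\|=o(\|a_j-\bar x\|)$. As in [10], $H$ is *metrically regular* at $\bar x$ for $0$ if $d(x,H^{-1}(p))\le\kappa\,d(p,H(x))$ for some $\kappa$ and all $(x,p)$ near $(\bar x,0)$. It is *strongly regular* there if $H^{-1}$ has a single-valued Lipschitz localization around $0$ for $\bar x$.

Fix any family of bounded linear operators $A(x,x')$ such that, as $x,x'\to\bar x$,

$$\rho(x,x'):=f(x')-f(x)-A(x,x')(x'-x)=o(\|x-\bar x\|+\|x'-\bar x\|).\tag{6}$$

One may take $\nabla f(\bar x)$ if $f$ is Fréchet differentiable at $\bar x$, and suitable elements of $\partial f(\bar x)$ in finite dimensions [9, Proposition 3]. In general, the Hahn–Banach theorem provides a family with $\rho=0$.

A *run* is a sequence of points $x_k$, bounded linear operators $B_k$ and residuals $y_k$ such that $e_k\ne0$, $s_k\ne0$ and

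$$y_k\in f(x_k)+B_ks_k+F(x_{k+1}),\qquad x_k\to\bar x,\qquad B_ks_k\to0,\qquad\|y_k\|=o(\|e_k\|).\tag{7}$$

The run is *exact* if all $y_k=0$. The residuals allowed in (3) are $o(\|e_k\|)$, because $\varphi$ is Lipschitz near $\bar x$ and vanishes there. For a run we set $A_k=A(x_k,x_{k+1})$, $E_k=B_k-A_k$ and
$$v_k=y_k-f(x_k)-B_ks_k\in F(x_{k+1}),\qquad p_k=f(x_{k+1})+v_k,\qquad\omega_k=\|e_k\|+\|e_{k+1}\|.$$
The pairs $(x_{k+1},p_k)$ lie in $\Gamma$ and tend to $(\bar x,0)$, and

$$E_ks_k=-p_k+y_k+\rho(x_k,x_{k+1})=-p_k+o(\omega_k).\tag{8}$$

Whenever we prove that a condition is necessary or sufficient, the operators $A(x_k,x_{k+1})$ enter only through the estimate in (8). Those conclusions therefore also hold for every sequence $\{A_k\}$ admitted in Theorem 2.

Runs are easy to construct. Given $(x',p)\in\Gamma$ and $x\neq x'$, with $x,x'$ near $\bar x$, and given $y\in Y$, the Hahn–Banach theorem yields an operator $B$ with

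$$B(x'-x)=f(x')-f(x)-p+y,\qquad\|B\|\le L+\frac{\|p-y\|}{\|x'-x\|}.\tag{9}$$

We call this *the step from $x$ to $(x',p)$ with residual $y$*. Its *error*, the vector $E_ks_k$, equals $-p+y+\rho(x,x')$. Any sequence in $\Gamma$ that tends to $(\bar x,0)$ and has distinct consecutive first components gives a run in this way, for any residuals $y_k=o(\|e_k\|)$. In such constructions we discard finitely many initial terms without comment.

**Lemma 3.** *In* (i) *and* (ii), *consider a run, numbers $d_k\ge0$ and a constant $c$.*

(i) *If $d_k\le c\|e_{k+1}\|+o(\omega_k)$ and the run is superlinear, then $d_k=o(\|s_k\|)$.*

(ii) *If $\|e_{k+1}\|\le c\,d_k+o(\omega_k)$ and $d_k=o(\|s_k\|)$, then the run is superlinear.*

(iii) *Every sequence $(a_j,\alpha_j)\to(\bar x,0)$ in $\Gamma$ has a rearranged subsequence which forms an exact run that is not superlinear and satisfies $\|s_k\|/\omega_k\to1$.*

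**Proof.** A run is superlinear if and only if $\|e_{k+1}\|=o(\omega_k)$, and then $\|s_k\|/\omega_k\to1$. Together with $\|s_k\|\le\omega_k$, this gives (i) and (ii). For (iii), pass to a subsequence with $\|a_{j+1}-\bar x\|=o(\|a_j-\bar x\|)$ and visit its terms in the order $2,1,4,3,\dots$ □

If a condition may use $x_{k+1}$ and $v_k$ in full, the hypothesis of Theorem 2 already gives an equivalence. The next statement is an elementary residual criterion, in the spirit of [15] and [17, Theorem 4.1]. Since $(x_{k+1},v_k)\in\operatorname{gph}F$, the distance in it is at most $\|E_ks_k\|$, with equality for $F\equiv\{0\}$.

**Proposition 4.** *If $H$ is strongly subregular at $\bar x$ for $0$, then a run is superlinear if and only if*

$$d\big((x_{k+1},v_k+E_ks_k),\operatorname{gph}F\big)=o(\|s_k\|).\tag{10}$$

*Otherwise some exact run satisfies* (1) *and is not superlinear.*

**Proof.** Let $R(x)=d((x,-f(x)),\operatorname{gph}F)$. By (8), the distance in (10) is $R(x_{k+1})+o(\omega_k)$. Comparison with the point $(\bar x,-f(\bar x))$ gives $R(x)\le(1+L)\|x-\bar x\|$. For $x$ near $\bar x$, therefore, only pairs $(x',v')\in\operatorname{gph}F$ with $x'$ near $\bar x$ matter in the definition of $R(x)$. For these, strong subregularity yields
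$$\|x-\bar x\|\le\|x-x'\|+\kappa\|f(x')+v'\|\le(1+\kappa L)\|x-x'\|+\kappa\|f(x)+v'\|.$$
Thus $\|x-\bar x\|\le cR(x)$ near $\bar x$, and Lemma 3(i),(ii) applies.

If strong subregularity fails, apply Lemma 3(iii) to a sequence with $\|\alpha_j\|=o(\|a_j-\bar x\|)$. By (8), the resulting run satisfies (1). □

For (2) we have $R(x)\le2\|\varphi(x)\|$. Under strong subregularity, $\|\varphi(x)\|$ is thus comparable to $\|x-\bar x\|$, so (3) and (7) allow the same residuals.

Conditions (1) and (4) use much less than (10). The first uses only $\|s_k\|$ and $E_ks_k$. The second also uses the active face at the new iterate, for which there are finitely many possibilities. We now formalize conditions of this kind.

A *labeling* is any map $\sigma$ from $\Gamma$ to a set $\Lambda$. The label $\sigma_k=\sigma(x_{k+1},p_k)$ represents what the condition may know about $x_{k+1}$ and $v_k$. A *test* for $\sigma$ is a function $\Psi:(0,\infty)\times Y\times\Lambda\to[0,\infty]$ such that, for every run,
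$$\text{the run is superlinear}\quad\Longleftrightarrow\quad\Psi(\|s_k\|,E_ks_k,\sigma_k)\to0.$$
No continuity or homogeneity is required of $\Psi$, and it may depend in any way on $f$, $F$ and $\bar x$. A test for a constant labeling is called *unlabeled*.

**Theorem 5.** *For the generalized equation* (5) *and any labeling $\sigma$, the following are equivalent.*

(a) *A test for $\sigma$ exists.*

(b) *There are $\kappa>0$ and an open neighborhood $O$ of $(\bar x,0)$ such that*

$$\|x-\bar x\|\le\kappa\big(\|x'-\bar x\|+\|p-p'\|\big)\tag{11}$$

*whenever $(x,p),(x',p')\in\Gamma\cap O$ have the same label.*

(c) *A run is superlinear if and only if*

$$d\big((\bar x,-E_ks_k),\sigma^{-1}(\sigma_k)\big)=o(\|s_k\|).\tag{12}$$

**Proof.** Assume (b). Given a run, put $\delta_k=d((\bar x,p_k),\sigma^{-1}(\sigma_k))$. By (8), the distance in (12) is $\delta_k+o(\omega_k)$. Since $(x_{k+1},p_k)\in\sigma^{-1}(\sigma_k)$, we have $\delta_k\le\|e_{k+1}\|$. As $\delta_k\to0$ and $p_k\to0$, for large $k$ the infimum defining $\delta_k$ may be restricted to $O$. Then (11) gives $\|e_{k+1}\|\le\kappa\delta_k$, and (c) follows from Lemma 3.

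Clearly (c) implies (a). To prove that (a) implies (b), let $\Psi$ be a test.

*Claim.* Let $(u_j,q_j)$ and $(u_j',q_j')$ be sequences in $\Gamma$ tending to $(\bar x,0)$, and let
$$\|u_j'-\bar x\|+\|y_j\|=o(\|u_j-\bar x\|).$$
Then the values of $\Psi$ on the steps from $u_j$ to $(u_j',q_j')$ with residuals $y_j$ tend to zero.

Indeed, every subsequence has a further subsequence along which, after renumbering, $\|u_{j+1}-\bar x\|=o(\|u_j'-\bar x\|)$. Between the given steps insert the exact steps from $u_j'$ to $(u_{j+1},q_{j+1})$. The result is a superlinear run, along which $\Psi$ must tend to zero. This proves the claim.

Suppose that (b) fails. Then there are $(a_j,\alpha_j)$ and $(b_j,\beta_j)$ in $\Gamma$, tending to $(\bar x,0)$ and having a common label $\lambda_j$, such that

$$\|b_j-\bar x\|+\|\alpha_j-\beta_j\|=o(t_j),\qquad t_j:=\|a_j-\bar x\|.\tag{13}$$

We may assume that $t_j$ decreases. The exact run through
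$$(b_1,\beta_1),\ (a_1,\alpha_1),\ (b_2,\beta_2),\ (a_2,\alpha_2),\ \dots$$
is not superlinear. We show that $\Psi$ nevertheless tends to zero along it.

The steps from $a_j$ to $(b_{j+1},\beta_{j+1})$ are covered by the claim. The step from $b_j$ to $(a_j,\alpha_j)$ has length $\|a_j-b_j\|$, error $-\alpha_j+\rho(b_j,a_j)$ and label $\lambda_j$. Compare it with the reverse step, from $a_j$ to $(b_j,\beta_j)$, taken with the residual
$$y_j=\beta_j-\alpha_j+\rho(b_j,a_j)-\rho(a_j,b_j).$$
The two steps have the same length, the same error and the same label. By (6) and (13) we have $y_j=o(t_j)$, so the claim applies to the reverse steps. Hence $\Psi$ tends to zero along the whole run, a contradiction. □

For a constant labeling, (11) says in particular that any two nearby solutions of $H(x)\ni p$ other than $\bar x$ lie at comparable distances from $\bar x$. Strong regularity implies (11). Thus every strongly regular generalized equation (5) has an unlabeled test, namely $d((\bar x,-E_ks_k),\Gamma)=o(\|s_k\|)$. In the other direction we obtain the following restriction.

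**Corollary 6.** *If a test with finitely many labels exists, then $H$ is strongly subregular at $\bar x$ for every $p\in H(\bar x)$ close to $0$.*

**Proof.** Take $\kappa$ and $O$ from Theorem 5, and let $p\in H(\bar x)$ with $(\bar x,p)\in O$. Suppose that there are $(a_j,\alpha_j)\in\Gamma$ with $a_j\to\bar x$ and $\|\alpha_j-p\|=o(\|a_j-\bar x\|)$. Passing to a subsequence, we may assume that these pairs lie in $O$ and share one label. Apply (11) to the $j$th and $i$th pairs and let $i\to\infty$. We get $\|a_j-\bar x\|\le\kappa\|\alpha_j-p\|$ for all $j$, which is impossible. □

We return to the variational inequality (2), so that $H=f+N_C$ with $C$ polyhedral. The Reduction Lemma [10, Lemma 2E.4] states that, for $(u,w)$ near $(0,0)$, one has $w-f(\bar x)\in N_C(\bar x+u)$ if and only if $w\in N_K(u)$. Hence, for $(u,p)$ near $(0,0)$,

$$p\in H(\bar x+u)\quad\Longleftrightarrow\quad p-g(u)\in N_K(u).\tag{14}$$

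The mappings $N_C$ and $N_K$ take finitely many values. For $u\in K$, let $P(u)$ be the orthogonal projector on $N_K(u)^\perp$, which is the span of the smallest face of $K$ containing $u$. By the Reduction Lemma, $N_K(u)$ and $N_C(\bar x+u)$ have the same span for small $u\in K$.

For a run, let $P_k$ be the orthogonal projector on $N_C(x_{k+1})^\perp$, the null space of the constraints active at $x_{k+1}$. For large $k$ we then have $e_{k+1}\in K$ and $P_k=P(e_{k+1})$. Along with (4) we consider the condition

$$\|P_kE_ks_k\|=o(\|s_k\|).\tag{15}$$

It is implied by (4), and its projector is known without knowing $\bar x$ or $K$.

**Theorem 7.** *Let $C$ be a convex polyhedron and let $f$ be Lipschitz near a solution $\bar x$ of* (2). *The following are equivalent.*

(a) *A run is superlinear if and only if it satisfies* (4).

(b) *A run is superlinear if and only if it satisfies* (15).

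(c) *A test with finitely many labels exists.*

(d) *$H=f+N_C$ is strongly subregular at $\bar x$ for every $p\in H(\bar x)$ close to $0$, with constants and neighborhoods that may depend on $p$.*

(e) *There is $\kappa$ such that $\|u\|\le\kappa\|P(u)g(u)\|$ for all $u\in K$ near $0$.*

*If these conditions fail, there is an exact run with bounded $\{B_k\}$ which satisfies* (4) *and has $\limsup_k\|e_{k+1}\|/\|e_k\|=1/2$.*

**Proof.** Consider a run. By (14), $w_k:=p_k-g(e_{k+1})$ lies in $N_K(e_{k+1})$ for large $k$. By (8),
$$E_ks_k+w_k=-g(e_{k+1})+o(\omega_k).$$
Since $P_k$ annihilates $N_K(e_{k+1})$, it follows that

$$\|P_kg(e_{k+1})\|-o(\omega_k)\le\|P_kE_ks_k\|\le d(0,E_ks_k+N_K(e_{k+1}))\le L\|e_{k+1}\|+o(\omega_k).\tag{16}$$

By Lemma 3, (e) implies both (a) and (b). Each of these implies (c), with the labeling $\sigma(x,p)=N_K(x-\bar x)$ or $\sigma(x,p)=N_C(x)$, respectively. By Corollary 6, (c) implies (d).

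Suppose now that (e) fails. Then there are nonzero $u_j\in K$ with $u_j\to0$, such that $N_K(u_j)=N$ and $P(u_j)=P$ do not depend on $j$, and $\|Pg(u_j)\|=o(\|u_j\|)$. Scaling a relative interior point of $N$, we find $w\in N$ such that $w+z\in N$ for all $z\in\operatorname{span}N$ with $\|z\|\le L$. The vector $(I-P)g(u_j)$ lies in $\operatorname{span}N$ and has norm at most $L\|u_j\|$. Therefore $tw-(I-P)g(u_j)\in N$ whenever $t\ge\|u_j\|$. By (14), there is $t_0>0$ such that

$$tw+Pg(u_j)\in H(\bar x+u_j)\qquad\text{whenever }\|u_j\|\le t\le t_0.\tag{17}$$

Since $N\subset N_K(0)$, we also have $tw\in H(\bar x)$ for small $t>0$. Fix such a $t$ and let $j\to\infty$ in (17). This shows that $H$ is not strongly subregular at $\bar x$ for $tw$. Hence (d) fails, and the five conditions are equivalent.

For the last assertion, arrange that $\|u_{j+1}\|=o(\|u_j\|)$. Consider the exact run which visits, for $j=1,2,\dots$, first the pair $(\bar x+2u_j,\,g(2u_j))$ and then the pair $(\bar x+u_j,\,\|u_j\|w+Pg(u_j))$. These pairs lie in $\Gamma$ by (14) and (17), and $\{B_k\}$ is bounded by (9).

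On the steps that end at $\bar x+2u_j$, the ratio $\|e_{k+1}\|/\|e_k\|$ tends to zero, and (8) gives $E_ks_k=o(\|s_k\|)$. On the steps that end at $\bar x+u_j$, the ratio is $1/2$, $\|s_k\|=\|u_j\|$, and $E_ks_k+\|u_j\|w=o(\|u_j\|)$. Thus (4) holds. □

Condition (1), by contrast, is necessary only in trivial cases. Let $n\ge2$ and $\{0\}\ne K\ne\mathbb R^n$. Then $K$ has a nonzero boundary point $u$, and there is a nonzero $w\in N_K(u)$. The exact run with $e_k=u/k!$ and $p_k=g(e_{k+1})+w/k!$ is superlinear and has bounded $\{B_k\}$, but it violates (1) in view of (8). The next corollary shows that (4) is sufficient for broad classes of problems.

**Corollary 8.** *The conditions of Theorem 7 hold in each of the following cases:*

(i) *$f+N_C$ is strongly regular at $\bar x$ for $0$;*

(ii) *$f+N_C$ is metrically regular at $\bar x$ for $0$, and $f$ is directionally differentiable at $\bar x$.*

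*If $f$ is differentiable at $\bar x$, they hold if and only if $P(u)\nabla f(\bar x)u\ne0$ for all nonzero $u\in K$. For a given $K$, this is true for all Jacobians outside a proper algebraic subset of $\mathbb R^{n\times n}$.*

**Proof.** Case (i) gives (d) at once.

Case (ii) rests on Fusek's discovery [12] that metrically regular, directionally differentiable Lipschitz maps of $\mathbb R^n$ have isolated zeros. We prove the form that we need. Let $G(z)=g(\Pi_Kz)+z-\Pi_Kz$ be Robinson's normal map. By (14), the map $z\mapsto(\bar x+\Pi_Kz,G(z))$ parametrizes $\operatorname{gph}H$ near $(\bar x,0)$, with the Lipschitz inverse $(\bar x+u,p)\mapsto u+p-g(u)$. Hence $G$ is metrically regular at $0$ for $0$.

Fix a small $p\in H(\bar x)$. Then $\Pi_Kp=0$ and $G(p)=p$. Since $\Pi_K$ is piecewise linear, the quotients $(G(p+tz)-p)/t$ converge locally uniformly in $z$, as $t\downarrow0$, to a positively homogeneous Lipschitz map $h$. Metric regularity passes to this limit by compactness. So there is $c>0$ such that $h(\mathbb B_\varepsilon(z))\supset\mathbb B_{c\varepsilon}(h(z))$ for all $z$ and all $\varepsilon>0$, where $\mathbb B_\varepsilon(z)$ denotes a closed ball.

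Suppose that $h(z)=0$ with $\|z\|=1$, and let $\varepsilon\le1/2$. Each point of $\mathbb B_\varepsilon(z)$ has the form $\tau(z+w)$ with $w\perp z$, $|\tau-1|\le\varepsilon$ and $\|w\|\le2\varepsilon$. Since $h(z+w)=O(\varepsilon)$,
$$h(\tau(z+w))=h(z+w)+O(\varepsilon^2).$$
The set of these $w$ can be covered by $O(\varepsilon^{1-n})$ balls of radius $\varepsilon^2$. Therefore $h(\mathbb B_\varepsilon(z))$ has volume $O(\varepsilon^{n+1})$, and for small $\varepsilon$ it cannot contain a ball of radius $c\varepsilon$. So $h$ vanishes only at the origin. It follows that $\|\Pi_Kz\|\le\|z-p\|\le\kappa\|G(z)-p\|$ for some $\kappa$ and all $z$ near $p$, which gives (d).

For the differentiable case we use the following fact about unit vectors $u_j\in K$ and matrices $M_j$:

$$u_j\to u,\quad M_j\to M,\quad P(u_j)M_ju_j\to0\qquad\Longrightarrow\qquad P(u)Mu=0.\tag{18}$$

Indeed, along a subsequence $N_K(u_j)$ is a fixed cone contained in $N_K(u)$, and then $P(u)=P(u)P(u_j)$. If (e) fails, normalization and (18) give a unit vector $u\in K$ with $P(u)\nabla f(\bar x)u=0$. Conversely, (e) fails along the ray through any such $u$.

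Finally, such a $u$ makes the compression of $\nabla f(\bar x)$ to the span of some nonzero face of $K$ singular. The product of the determinants of these finitely many compressions is a polynomial in the Jacobian, and it equals $1$ at the identity. □

The proof of Theorem 5 used a run whose errors $\|e_k\|$ oscillate. For polyhedra the negative conclusion survives when we admit only well-behaved runs and give the test more information.

**Proposition 9.** *Consider* (2) *with a labeling for which condition* (b) *of Theorem 5 fails. Then no condition $\Psi(s_k,E_ks_k,\sigma_k)\to0$ characterizes superlinear convergence, even among the runs with $\|e_{k+1}\|\le\|e_k\|/2$ for all $k$. If $\sigma(x,p)$ depends only on $x$, one may further restrict to runs with bounded $\{B_k\}$. If $A(x,x')\equiv\nabla f(\bar x)$, one may also let $\Psi$ depend on $B_k$.*

**Proof.** Assume that $\bar x=0$ and take the pairs in (13), with $t_{j+1}=o(t_j)$. By (14), $a_j,b_j\in K$, and $(u,g(u))\in\Gamma$ for every small nonzero $u\in K$. In the proof of Theorem 5, use instead the exact run which visits $(2a_j,g(2a_j))$ and then $(a_j,\alpha_j)$, for $j=1,2,\dots$ This run is not superlinear. Its steps from $a_j$ to $2a_{j+1}$ are covered by the claim in that proof.

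Compare its step from $2a_j$ to $(a_j,\alpha_j)$ with the step from $a_j+b_j$ to $(b_j,\beta_j)$ with residual
$$\beta_j-\alpha_j+\rho(2a_j,a_j)-\rho(a_j+b_j,b_j)=o(t_j).$$
Both have the step vector $-a_j$, the same error and the same label. If $A\equiv\nabla f(\bar x)$, the same matrix $B$ serves for both. The claim applies to the second family of steps, and we reach the same contradiction. All runs used, including those in the claim, eventually satisfy $\|e_{k+1}\|\le\|e_k\|/2$.

Now let $\sigma$ depend only on $x$. Write $\alpha_j=g(a_j)+w_j$ and $\beta_j=g(b_j)+w_j'$. Along a subsequence, $w_j\in N_K(a_j)=N$ and $w_j'\in N_K(b_j)=N'$ with fixed cones $N,N'$, and $w_j-w_j'=O(t_j)$. By Hoffman's bound [13], there is $c$ such that every $z\in N-N'$ is a difference of elements of $N$ and $N'$ of norm at most $c\|z\|$. We may therefore replace $w_j,w_j'$ by vectors of size $O(t_j)$ without changing $\alpha_j-\beta_j$ or the labels. Let the steps inserted in the claim end at pairs $(u,g(u))$. Then (9) shows that all the matrices used are bounded. □

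We turn to unlabeled tests and drop polyhedrality. Let $X=Y$ be a Hilbert space, let $F$ be maximal monotone, and put
$$\theta(w)=(I+F)^{-1}(\bar x-f(\bar x)+w)-\bar x.$$
By Minty's theorem, $\theta$ is everywhere defined and nonexpansive. It vanishes exactly on the closed convex set $D=H(\bar x)$. Consider the condition

$$\|\theta(-E_ks_k)\|=o(\|s_k\|).\tag{19}$$

For $F=N_C$, with $C$ any nonempty closed convex set, it reads
$$\|\Pi_C(\bar x-f(\bar x)-E_ks_k)-\bar x\|=o(\|s_k\|).$$
For a polyhedron in $\mathbb R^n$ we have $\theta=\Pi_K$ near $0$, which gives the form used for SQP in [3, 11, 16].

**Theorem 10.** *Let $F$ be maximal monotone in a Hilbert space, and let $f$ be Lipschitz near a solution $\bar x$ of* (5).

(i) *Every superlinear run satisfies* (19). *The converse holds for all runs if and only if there is $\kappa$ such that*

$$\|x-\bar x\|\le\kappa\|\theta(p)\|\quad\text{for all }(x,p)\in\Gamma\text{ near }(\bar x,0).\tag{20}$$

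(ii) *If an unlabeled test exists, then either* (20) *holds, or*

$$0\in\operatorname{bd}D\quad\text{and}\quad p\in\operatorname{int}D\ \text{ for all }(x,p)\in\Gamma\text{ near }(\bar x,0).\tag{21}$$

(iii) *Suppose that $H$ maps every neighborhood of $\bar x$ onto a neighborhood of $0$. If any unlabeled test exists, then* (19) *is one. In particular,* (19) *characterizes the superlinear runs when $H$ is strongly regular at $\bar x$ for $0$.*

**Proof.** Put $G(w)=g(\theta(w))+w-\theta(w)$. Every $w\notin D$ gives a pair $(\bar x+\theta(w),G(w))\in\Gamma$. Every $(\bar x+u,p)\in\Gamma$ arises in this way from $w=u+p-g(u)$. For small $w$ we have $\|G(w)-w\|\le(1+L)\|\theta(w)\|$.

(i) For a run, $e_{k+1}=\theta(e_{k+1}+p_k-g(e_{k+1}))$, and hence $\|\theta(p_k)\|\le(2+L)\|e_{k+1}\|$ for large $k$. By (8),
$$\|\theta(-E_ks_k)\|=\|\theta(p_k)\|+o(\omega_k).$$
Lemma 3 gives necessity, and also sufficiency under (20). If (20) fails, apply Lemma 3(iii) to a sequence with $\|\theta(\alpha_j)\|=o(\|a_j-\bar x\|)$. The resulting run satisfies (19) and is not superlinear.

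(ii) By Theorem 5, inequality (11) holds for all pairs in $\Gamma\cap O$. Let $(x,p)\in\Gamma$ be near $(\bar x,0)$, and suppose that $p\notin D$. Taking $(x',p')=(\bar x+\theta(p),G(p))$ in (11) gives
$$\|x-\bar x\|\le\kappa(2+L)\|\theta(p)\|.$$
So (20) holds provided that $G(w)\notin D$ for all small $w\notin D$. This proviso is vacuous if $0\in\operatorname{int}D$. Assume therefore that $0\in\operatorname{bd}D$.

Let $W$ be a sufficiently small ball centered at $0$. We first show that $G(w)\notin\operatorname{bd}D$ for $w\in W\setminus D$. Otherwise choose $q_i\notin D$ with $q_i\to G(w)\in D$. The pairs $(\bar x+\theta(q_i),G(q_i))$ lie in $\Gamma$ and tend to $(\bar x,G(w))$. Comparing $(\bar x+\theta(w),G(w))$ with them in (11) yields $\theta(w)=0$, which contradicts $w\notin D$. If $\operatorname{int}D=\emptyset$, this proves (20).

Otherwise choose a ball $\mathbb B_{2r}(d)\subset W\cap\operatorname{int}D$. The opposite ball $\mathbb B_{2r}(-d)$ lies in $W$, and it misses $D$ because $0\notin\operatorname{int}D$. Let $w\notin D$ with $\|w\|\le r$. The segment from $w$ to $2w-d\in\mathbb B_{2r}(-d)$ lies in $W$. It misses $D$, since $w$ is a convex combination of $d$ and any point of the segment. Thus all such $w$ belong to one connected component $S$ of $W\setminus D$.

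The connected set $G(S)$ misses $\operatorname{bd}D$. Either it misses $D$, and (20) holds, or it is contained in $\operatorname{int}D$, and (21) holds.

(iii) Under (21) there is a neighborhood $U$ of $\bar x$ such that no small $p\notin D$ belongs to $H(U)$. Such points $p$ accumulate at $0$, so the hypothesis rules out (21). Strong regularity implies both this hypothesis and (11). □

For linear complementarity problems our criteria reduce to matrix classes from [6]. A matrix $M$ is an *$R_0$-matrix* if $u\ge0$, $Mu\ge0$ and $\langle u,Mu\rangle=0$ force $u=0$. It is *strictly semimonotone* if every nonzero $u\ge0$ has an index $i$ with $u_i(Mu)_i>0$.

**Corollary 11.** *Let $C=\mathbb R^n_+$, $f(x)=Mx$, $\bar x=0$ and $E_k=B_k-M$.*

(i) *Condition* (1) *implies superlinear convergence for all runs if and only if $M$ is an $R_0$-matrix.*

(ii) *Condition* (4) *characterizes the superlinear runs if and only if every principal submatrix of $M$ is an $R_0$-matrix.*

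(iii) *An unlabeled test exists if and only if $M$ is strictly semimonotone or all entries of $M$ are negative. Condition* (19) *is such a test exactly in the first case.*

**Proof.** The graph of $H$ is a closed cone, so strong subregularity at $0$ for $0$ means that $H^{-1}(0)=\{0\}$. Thus (i) follows from Proposition 4.

By Corollary 8, (4) fails to be a characterization exactly when $Mu$ vanishes on the support of some nonzero $u\ge0$. This happens exactly when some principal submatrix is not an $R_0$-matrix, which proves (ii).

For (iii), note that $D=\mathbb R^n_-$ and $\theta(p)=\max\{p,0\}$. For $u\ge0$, the inclusion $p\in H(u)$ means that $p\le Mu$, with equality on the support of $u$. If $M$ is strictly semimonotone, compactness gives $c>0$ with $\max_iu_i(Mu)_i\ge c\|u\|^2$ for $u\ge0$, and (20) follows. If it is not, then some $(u,p)\in\Gamma$ has $p\le0$, and its small multiples violate (20).

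By Theorem 10, the only other way for an unlabeled test to exist is (21). Applied to the pairs $(u,Mu)$ with $u$ on a coordinate axis, (21) forces all entries of $M$ to be negative. Conversely, let all entries be at most $-c<0$, and let $(u,p),(u',p')\in\Gamma$. Choose $i$ with $u_i'>0$. Then $p_i\le-c\|u\|$ and $p_i'=(Mu')_i$. Hence $c\|u\|\le\|M\|\|u'\|+\|p-p'\|$, which is (11). □

The three classes are distinct. The matrix $-I\in\mathbb R^{2\times2}$ belongs to the second but not to the third, so for it some information about the new iterate is indispensable. The positive semidefinite matrix
$$M=\begin{pmatrix}0&1\\-1&1\end{pmatrix}$$
belongs to the first but not to the second. For this matrix, $B_k=2M$ and $x_k=(2^{-k},0)$ form an exact run with $E_ks_k=(0,2^{-k-1})$. The distance in (4) is zero at every step, yet the convergence is only linear. Thus the hypotheses of Theorem 2 do not make (4), or any condition with finitely many labels, a characterization, even for a monotone affine problem.

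Finally, as in [9], one may wish to compare $B_k$ with a generalized Jacobian at the current iterate. Recall that semismoothness of $f$ at $\bar x$ implies $g(e_k)-A_ke_k=o(\|e_k\|)$ for any $A_k\in\partial f(x_k)$. Under a hypothesis on the individual matrices in $\partial f(\bar x)$, we obtain an analogue for (2) of the characterization that Pang and Qi [15] gave for equations.

**Theorem 12.** *Let $f$ be semismooth at a solution $\bar x$ of* (2). *Suppose that $P(u)Mu\ne0$ for all $M\in\partial f(\bar x)$ and all nonzero $u\in K$. Given a run, choose any $A_k\in\partial f(x_k)$ and put $E_k=B_k-A_k$. Then superlinear convergence,* (4) *and* (15) *are equivalent.*

**Proof.** For large $k$, the vector $w_k=v_k+f(\bar x)$ lies in $N_K(e_{k+1})$, and
$$E_ks_k+w_k=y_k-(g(e_k)-A_ke_k)-A_ke_{k+1}=-A_ke_{k+1}+o(\omega_k).$$
Since $\|A_k\|\le L$ for large $k$, the estimates (16) hold with $A_ke_{k+1}$ in place of $g(e_{k+1})$. All cluster points of $\{A_k\}$ lie in $\partial f(\bar x)$. By (18) and the hypothesis, there is $c>0$ with $\|P_kA_ke_{k+1}\|\ge c\|e_{k+1}\|$ for large $k$. Lemma 3 completes the proof. □

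Two matters are not settled here. For nonpolyhedral $F$, Theorem 5 decides each given labeling, but we have no criterion as simple as Theorem 7(d) for the existence of a suitable finite one. We also do not address which update formulas satisfy our conditions when $f$ is not differentiable at the solution.
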